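\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{THEO}{Theorem}
\newtheorem{CORO}{Corollary}
\newtheorem{LEMM}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\PHI}{\mathbf{\Phi}}
\newcommand{\xhat}{\widehat{\mathbf{x}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mmse}{\mathrm{mmse}}

\begin{document}
\title{Strong Decoupling in Linear Mixing Systems\\ and the Exact Law of the Minimum $\ell_\infty$ Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of an independent and identically distributed (i.i.d.) signal of length $N$ that is mixed by a Gaussian matrix and observed through a general smooth channel. The decoupling principle compares this system to parallel scalar Gaussian channels. Its usual forms concern averages or a fixed number of components, and do not describe the rare events that determine the $\ell_\infty$ error. We prove a strong form, for almost every measurement rate. Simultaneously for all sets of polylogarithmically many components, the posterior equals the scalar posterior up to a factor $1\pm N^{-c}$ and an additive term smaller than every power of $N$. It follows that the posterior probability of every product set, in all $N$ components at once, decouples up to $N^{-c}$. Hence the best achievable probability that the $\ell_\infty$ error is at most $t$ is that of the scalar channels, up to $N^{-c}$ and uniformly in $t$. The input may have any law with stretched exponential tails. For mixture Gaussian inputs we obtain a Gumbel law, and the minimum mean $\ell_\infty$ error up to a polynomially small term.
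\end{abstract}

\begin{IEEEkeywords}
Decoupling principle, extreme values, $\ell_\infty$ norm error, linear mixing systems, replica formula.
\end{IEEEkeywords}

\section{Introduction}
\subsection{Motivation}
Much of the theory of linear mixing systems rests on the decoupling principle~\cite{Tanaka,GV}: for the purpose of estimating an input component, the whole system acts as one scalar Gaussian channel. Tan, Baron, and Dai~\cite{TBD} used it for the largest error among all components. They showed that a Wiener filter is asymptotically optimal in $\ell_\infty$ for mixture Gaussian inputs in scalar channels, and carried this over to linear mixing systems as a claim that rests on decoupling.

That step asks much of the principle. The $\ell_\infty$ error is decided by events of probability about $1/N$ per component, so an approximation of the marginals with additive error $o(1)$ does not determine it. Its distribution also depends on how these rare events interact across all $N$ components. Finally, that distribution is sensitive to changes of order $1/\ln N$ in the scalar noise variance, so the variance must be known with a rate. We prove a decoupling principle that meets these three requirements.

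\subsection{Problem setting}
The input $\x\in\R^N$ has i.i.d.\ entries with law $P_X$. The matrix $\PHI\in\R^{M\times N}$ is independent of $\x$ and has i.i.d.\ $\mathcal N(0,1/N)$ entries, where $M=\lceil\alpha N\rceil$ and $\alpha>0$ is fixed. Given $\mathbf w=\PHI\x$, the outputs $y_j$ are independent with densities $f(y_j|w_j)$. We observe $(\y,\PHI)$. Write $\ell(y,w)=\ln f(y|w)$, let primes on $\ell$ denote derivatives in $w$, and put $\rho=E[X^2]$. We assume the following throughout.
\begin{itemize}
\item[(A1)] $P_X$ is not a point mass, and $E[\exp(|X|^\beta)]<\infty$ for some $\beta>0$.
\item[(A2)] Either the output alphabet is a subset of $\mathbb N$, or $Y=\varphi(w,U)+\sigma Z$ with $\varphi$ continuous in $w$, $\sigma>0$, and independent noises $U$ and $Z\sim\mathcal N(0,1)$. The density $f$ is positive and bounded, and $\ell$ is $C^3$ in $w$. For some $C$, with $K(y)=C(1+|y|)^C$, and all $p\ge1$,
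\[
|\ell(y,0)|+|\ell'(y,0)|+|\ell''(y,w)|+|\ell'''(y,w)|\le K(y),\qquad
E[|Y|^p\,|\,w]^{1/p}\le (Cp(1+|w|))^C .
\]
\item[(A3)] If the channel input is $W\sim\mathcal N(0,\rho)$, then $E[W|Y]$ is not almost surely zero.
\end{itemize}
The inputs include mixture Gaussian, sparse Weibull, and finite alphabet laws. The channels include additive Gaussian noise, with or without a finite quantizer, the logistic channel, and the Poisson channel with rate $\ln(1+e^w)$. Integrals over $y$ are sums when the alphabet is discrete, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Related work}
Decoupling was derived with the replica method by Tanaka~\cite{Tanaka} and by Guo and Verd\'u~\cite{GV}. For sparse matrices it was studied through belief propagation (BP) in~\cite{GW,Rangan}. The journal version~\cite{TBD2} of~\cite{TBD} appeals to such results in a remark on linear mixing. For dense matrices, the limiting mutual information and minimum mean squared error (MMSE) were established in~\cite{RP,BMDK} for Gaussian noise, and by Barbier et al.~\cite{BKMMZ} for general channels. We use the entropy formula of~\cite{BKMMZ}.

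The closest result on posterior marginals that we know is due to S\'aenz and Sur~\cite{SS}. They prove convergence in distribution of a fixed number of components to Gaussian tilts of the prior. They allow a mismatched prior, which we do not, and they require it to be strongly log-concave. On the algorithmic side, state evolution~\cite{BM} describes the empirical law of message passing iterates, and Bao, Han, and Xu~\cite{BHX} describe the iterates entry by entry. Those results do not concern the posterior or the optimal estimator.

Our proof borrows several ideas. Removing rows and columns is the cavity method~\cite{Talagrand}. The use of concavity in the number of measurements comes from Reeves and Pfister~\cite{RP}. We also use Barron's no-hypercompression inequality~\cite{Grunwald}, the gradient covariance construction of active subspaces~\cite{CDW}, and the inclusion--exclusion argument by which limited independence controls product sets~\cite{EGLNV}. The form of Theorem~\ref{thm:local} and the notation $\prec$ are modeled on local laws for random matrices~\cite{EKYY}.

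\subsection{Contributions}
Theorem~\ref{thm:local} gives decoupling in relative error, for all small sets of components simultaneously. It also gives a polynomial rate for the replica prediction of the MMSE. Theorem~\ref{thm:product} gives decoupling of all $N$ components on product sets. Theorem~\ref{thm:law} then determines the whole optimal distribution function of the $\ell_\infty$ error, and Corollary~\ref{cor} evaluates it for the inputs of~\cite{TBD}. No log-concavity is assumed, and the fixed point equations may have several solutions. In particular, the results hold at rates where BP is suboptimal.

Section~\ref{sec:review} reviews the replica formula, Section~\ref{sec:main} states the results, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Review of the Replica Formula and the Scalar Channels}
\label{sec:review}
Let $Z$ denote an independent standard Gaussian variable. Put $I(\gamma)=I(X;\sqrt\gamma X+Z)$, and let $\mmse(\gamma)=2I'(\gamma)$ be the MMSE of this channel. It is $C^1$ with negative derivative on $(0,\infty)$, and tends to zero~\cite{GWSV}.

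On the output side, put $p_V(y|\omega)=E[f(y|\omega+\sqrt VZ)]$. For $u\in[0,\rho]$ let $\Omega\sim\mathcal N(0,u)$, $W=\Omega+\sqrt{\rho-u}\,Z$, and $Y\sim f(\cdot|W)$, and define
\[
h(u)=-E[\ln p_{\rho-u}(Y|\Omega)],\qquad J(u)=E\big[E[\ell'(Y,W)|Y,\Omega]^2\big].
\]
The function $J$ is bounded, nondecreasing, and $C^1$ on $(0,\rho)$, and de Bruijn's identity gives $h'=-J/2$. Gaussian integration by parts and (A3) give $J(0)=E[E[W|Y]^2]/\rho^2>0$.

Theorem~1 of~\cite{BKMMZ}, whose hypotheses follow from (A1) and (A2), states that whenever $M/N\to\alpha$,
\begin{equation}
\frac1NH(\y|\PHI)\longrightarrow\min_{u\in[0,\rho]}\ \sup_{\gamma\ge0}\Big\{\alpha h(u)+I(\gamma)-\frac{\gamma(\rho-u)}2\Big\}.
\label{eq:replica}
\end{equation}
Here $H$ is the conditional entropy, differential in the continuous case. The optimal $\gamma=\gamma(u)$ solves $\mmse(\gamma)=\rho-u$, or is zero if there is no solution. The derivative in $u$ is $(\gamma(u)-\alpha J(u))/2$, which is negative near $0$ and positive near $\rho$. Thus a minimizer $u_*$ lies in $(0,\rho)$ and solves Tanaka's equations
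\begin{equation}
\gamma_*=\alpha J(u_*),\qquad \rho-u_*=\mmse(\gamma_*).
\label{eq:tanaka}
\end{equation}

Let $T(u)=\rho-\mmse(\alpha J(u))$. We call $\alpha$ \emph{regular} if the minimizer is unique and $T'(u_*)\ne1$. Almost every $\alpha$ is regular. Indeed, the limit~\eqref{eq:replica} is concave in $\alpha$, and it is differentiable exactly when the minimizer is unique, with derivative $h(u_*)$. Also, $T'(u_*)=1$ makes $\alpha$ a critical value of the $C^1$ function $\gamma(u)/J(u)$, and such values form a null set by Sard's theorem.

The parallel scalar channels to which we compare the system are
\begin{equation}
\mathbf r=\x+\gamma_*^{-1/2}\mathbf z,\qquad \mathbf z\sim\mathcal N(0,I_N).
\label{eq:scalar}
\end{equation}
We write $(X,R)$ for one pair $(x_i,r_i)$. The scalar posterior at $R=q$ is
\[
\Pi_q(dx)\propto e^{-\gamma_*(x-q)^2/2}P_X(dx),
\]
and $\Pi_\q=\Pi_{q_1}\otimes\cdots\otimes\Pi_{q_N}$.

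\section{Main Results}
\label{sec:main}
In this section $\alpha$ is regular and $N$ is sufficiently large. The constant $c>0$ depends only on $P_X$, $f$, and $\alpha$.

\subsection{Decoupling in relative error}
\begin{THEO}
\label{thm:local}
Fix $A\ge1$ and put $\tau=\exp(-(\ln N)^A)$. There is a randomized statistic $\q\in\R^N$ of $(\y,\PHI)$ with the following properties, where $S$ ranges over the sets of at most $(\ln N)^A$ components.
\begin{itemize}
\item[(a)] For every $S$ and every Borel set $B$,
\[
\big|\Pr\{(\x_S,\q_S)\in B\}-\Pr\{(\x_S,\mathbf r_S)\in B\}\big|\le N^{-c}\Pr\{(\x_S,\mathbf r_S)\in B\}+\tau .
\]
\item[(b)] With probability at least $1-\tau$, simultaneously for all $S$ and all Borel sets $B$,
\[
\big|\Pr\{\x_S\in B\,|\,\y,\PHI\}-\Pi_\q\{\x_S\in B\}\big|\le N^{-c}\,\Pi_\q\{\x_S\in B\}+\tau .
\]
\end{itemize}
Moreover, $N^{-1}E\|\x-E[\x|\y,\PHI]\|^2=\mmse(\gamma_*)+O(N^{-c})$.
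\end{THEO}

Part (a) says that $\q$ is distributed like the output of~\eqref{eq:scalar}, far into the tails. Part (b) says that the data contain almost no information about $\x_S$ beyond $\q_S$.

Appendix~\ref{app:local} contains the proof. Its main step shows that the inner product of two posterior samples is within $N^{-c}$ of $Nu_*$ in relative terms, except with extremely small probability. We read this from the logarithmic loss of the Bayes predictor on new measurements, which concentrates sharply. An estimator that was too accurate, even rarely, would beat the Bayes predictor. Conversely, a small loss forces a low dimensional subspace, computable from the data, to contain enough of the energy of $\x$. The resulting concentration is strong enough to survive the change of measure caused by extreme input values.

\subsection{Decoupling of all components on product sets}
From now on $\q$ is the statistic of Theorem~\ref{thm:local} with $A=4$.

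\begin{THEO}
\label{thm:product}
(a) For all Borel sets $B_1,\dots,B_N\subset\R^2$,
\[
\Big|\Pr\{(x_i,q_i)\in B_i\text{ for all }i\}-\prod_{i=1}^N\Pr\{(X,R)\in B_i\}\Big|\le N^{-c}.
\]
(b) With probability at least $1-\exp(-(\ln N)^4)$,
\[
\sup_{B_1,\dots,B_N\subset\R}\Big|\Pr\{\x\in B_1\times\cdots\times B_N\,|\,\y,\PHI\}-\prod_{i=1}^N\Pi_{q_i}(B_i)\Big|\le N^{-c}.
\]
\end{THEO}

The proof is in Appendix~\ref{app:product}. The sets in (b) may depend on the data, so simultaneous credible intervals computed in the scalar model have the correct posterior coverage in the mixing system. Product sets cannot be replaced by arbitrary sets. For Gaussian input and Gaussian noise the posterior covariance has a nondegenerate limiting spectrum, and the total variation distance to $\Pi_\q$ tends to one.

\subsection{The minimum $\ell_\infty$ error}
For $t\ge0$, let $\eta_t(q)$ be the smallest $z$ that maximizes $\Pi_q([z-t,z+t])$, and put
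\[
\epsilon(t)=\Pr\{|\eta_t(R)-X|>t\}.
\]

\begin{THEO}
\label{thm:law}
With the inner supremum taken over all estimators $\xhat(\y,\PHI)$,
\[
\sup_{t\ge0}\Big|\sup_{\xhat}\Pr\{\|\xhat-\x\|_\infty\le t\}-(1-\epsilon(t))^N\Big|\le N^{-c}.
\]
The estimator $\widehat x_i=\eta_t(q_i)$ attains the optimum within $N^{-c}$.
\end{THEO}

The quantity $(1-\epsilon(t))^N$ is exactly the optimum for the channels~\eqref{eq:scalar}. For the inputs of~\cite{TBD}, one linear estimator serves for all $t$.

\begin{CORO}
\label{cor}
Let $P_X=\sum_k\pi_k\mathcal N(0,\mu_k)$ be a finite mixture with $\pi_1>0$, $\mu_1>0$, and $\mu_1>\mu_k\ge0$ for $k>1$. Put
\[
v_1=\frac{\mu_1}{1+\gamma_*\mu_1},\qquad G_N(t)=\big(1-\pi_1\Pr\{\sqrt{v_1}\,|Z|>t\}\big)^N .
\]
Uniformly in $t$, the optimal value of $\Pr\{\|\xhat-\x\|_\infty\le t\}$ is $G_N(t)+O(N^{-c})$, and the Wiener filter $\gamma_*v_1\q$ attains this expression. Moreover,
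\[
\inf_{\xhat}E\|\xhat-\x\|_\infty=\int_0^\infty(1-G_N(t))\,dt+O(N^{-c}),
\]
which is attained by the Wiener filter clipped to $[-\ln N,\ln N]$.
\end{CORO}

Both results are proved in Appendix~\ref{app:law}. By classical extreme value theory~\cite{Resnick}, $G_N$ has a Gumbel limit. With $N_1=\pi_1N$ and Euler's constant $\gamma_E$, the minimum mean error is therefore
\[
\sqrt{2v_1\ln N_1}\,\Big(1+\frac{2\gamma_E-\ln(\pi\ln N_1)}{4\ln N_1}+o\Big(\frac1{\ln N}\Big)\Big).
\]
The claim in~\cite{TBD} uses the noise variance $\mu_v$ of relaxed BP in place of $1/\gamma_*$. The corollary shows that the error so predicted is the true minimum when $\mu_v=1/\gamma_*$, and exceeds it when BP stops at a worse solution of~\eqref{eq:tanaka}.

\section{Conclusion}
\label{sec:concl}
At every regular rate, a Gaussian linear mixing system agrees with parallel scalar Gaussian channels on all product sets, up to a polynomially small error. This determines the optimal distribution function of the $\ell_\infty$ error. The results are information theoretic: $\q$ is built from posterior means, and we do not prove that BP computes it to this precision. We have not optimized $c$. Non-Gaussian matrices and channels without noise are not covered.

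\appendices
\section{Proof of Theorem~\ref{thm:local}}
\label{app:local}

\subsection{Conventions and elementary facts}
Choose $L$, a power of $\ln N$, so that $\Pr\{\|\x\|_\infty>L\}\le\tau_0:=\exp(-(\ln N)^{A+3})$. Until the last paragraph of this appendix we condition on $\|\x\|_\infty\le L$. The input remains i.i.d. Since $\rho$ and $\mmse$ change by $O(1/N)$ and the entropy in~\eqref{eq:replica} by $O(1)$, we keep the notation.

A quantity is \emph{polylog} if it is bounded by a power of $\ln N$. It is \emph{negligible} if it is $O(\exp(-(\ln N)^b))$ for every $b$. We write $\xi\prec\lambda$, or $\xi=O_\prec(\lambda)$, if for every $b$ there is $b'$ such that
\[
\Pr\{|\xi|>(\ln N)^{b'}\lambda\}\le\exp(-(\ln N)^b)\quad\text{for large }N.
\]
Thus $\xi\prec N^{-c}$ implies $|\xi|\le N^{-c/2}$ outside a negligible event. All bounds are uniform in their indices, so union bounds over $\exp(\text{polylog})$ indices are allowed. The constants $C$ and $c$ may change from line to line, and $c$ never depends on $A$.

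We use five facts.

(F1) If $(E|\xi|^p)^{1/p}\le(p\ln N)^C\lambda$ for all $p\ge1$, then $\xi\prec\lambda$. By Burkholder's inequality, a sum of $k$ martingale differences with this bound satisfies it with $\lambda\sqrt k$ in place of $\lambda$.

(F2) If $\xi\prec N^{-c}$ and $E\xi^2\le N^C$, then every conditional expectation of $\xi$ is $\prec N^{-c}$. This follows by splitting at the threshold and using Markov's inequality.

(F3) If data have conditional density $p$ and $\tilde p$ is another conditional density, then $\Pr\{\tilde p\ge e^tp\}\le e^{-t}$.

(F4) Let $\nu$ be a probability measure on $\R$, let $\Lambda=\ln\int f(y|w)\nu(dw)$, and let $\nu_y=e^{\ell-\Lambda}\nu$. Then
\begin{equation}
-CK(y)\Big(1+\int w^2d\nu\Big)\le\Lambda\le C,\qquad \int(\ell')^2d\nu_y\le2K(y)(C-\Lambda).
\label{eq:F4}
\end{equation}
The lower bound is Jensen's inequality. For the last bound, $\ell\le C$ and $|\ell''|\le K$ imply $(\ell')^2\le2K(C-\ell)$, while $\int\ell\,d\nu_y-\Lambda=D(\nu_y\|\nu)\ge0$. If $\nu$ is the law of $\omega+\sigma Z$, then $\nu_y\le e^{C-\Lambda}\nu$ bounds every moment of $Z$ under $\nu_y$ by a polynomial in $|y|,|\omega|$. Hence $\ln p_{\sigma^2}(y|\omega)$ and its derivatives in $\omega$ and $\sigma$ are polynomially bounded, uniformly for bounded $\sigma$.

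(F5) Suppose that $\Gamma(y,\omega)$ and $\partial_\omega\Gamma$ are polynomially bounded, that $(W,\Omega)$ is centered Gaussian with covariance $\Sigma$, and that $Y\sim f(\cdot|W)$. Then $E\Gamma(Y,\Omega)$ is H\"older continuous of order $1/2$ in $\Sigma$ on bounded sets. Indeed, $\int\Gamma(y,\omega)f(y|w)dy$ has a polynomially bounded gradient, and the matrix square root is H\"older of order $1/2$.

We allow an unlimited supply of rows $(\phi_j,y_j)$, i.i.d.\ given $\x$, and let $D_m$ be the first $m$ of them. For $|S|\le(\ln N)^A$, the \emph{$S$-null system} has the prior in which $\x_S$ is set to zero. A \emph{system} is the original one or one of these. In each system $\|\x\|^2/N=\rho+O_\prec(N^{-1/2})$. Put
\[
F_m=\ln p(y_1,\dots,y_m|\phi_1,\dots,\phi_m),\qquad H_m=-EF_m .
\]

\subsection{Concentration of the logarithmic loss}
\begin{LEMM}
\label{lem:conc}
Let $m=O(N)$. In every system $F_m+H_m\prec N^{3/4}$. The values of $H_m$ in two systems differ by at most $\sqrt N$ times a polylog.
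\end{LEMM}
\begin{proof}
Generate the rows from a fixed $\x\in[-L,L]^N$, and put $G(\x)=E[F_m|\x]$. Deleting row $j$ changes $F_m$ by $\ln\langle f(y_j|\phi_j\cdot\x')\rangle$, where $\x'$ is averaged over the posterior given the other rows. That posterior is independent of row $j$, and $\|\x'\|^2\le L^2N$. By~\eqref{eq:F4} and (A2), the change has $L^p$ norm at most $(p\ln N)^C$. The differences of the Doob martingale over the rows obey the same bound. So $F_m-G(\x)$ has $L^p$ norm at most $(p\ln N)^C\sqrt N$.

The derivative of $G$ along a unit vector $e$ is
\[
E\Big[(F_m-G(\x))\sum_{j\le m}\ell'(y_j,\phi_j\cdot\x)\,\phi_j\cdot e\ \Big|\ \x\Big].
\]
The sum has independent centered terms and polylog variance. Hence $G$ is Lipschitz on $[-L,L]^N$, with constant $\sqrt N$ times a polylog.

Now draw $\x$ from the prior. By McDiarmid's inequality, its Hamming distance to any set of probability at least $1/2$ is $\prec\sqrt N$. Its Euclidean distance is then $\prec N^{1/4}$. Taking the sets where $G$ is at most, or at least, its median shows that $G(\x)$ is within $O_\prec(N^{3/4})$ of the median. Since $|G|/N$ is polylog, the median can be replaced by the mean $-H_m$.

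Finally, the entropy of one system is at most its cross entropy with respect to the other. By the Lipschitz bound, this cross entropy is within $\sqrt N$ polylog of the entropy of the other system, because the inputs can be coupled to differ in polylog many entries.
\end{proof}

Put $n=\lceil N^{9/10}\rceil$. A sequence of pairs $(m,u)$ with $m/N\to\alpha$ and $u\to u_*$ is \emph{flat} if, for some $a\in(0,1/10]$ and $\delta=N^{-a}$, the original system satisfies
\[
H_j-H_m=(j-m)h(u)+O(n\delta)\qquad\text{for }|j-m|\le3n .
\]
By Lemma~\ref{lem:conc}, in every system we then have
\begin{equation}
F_j-F_{j+n}=nh(u)+O_\prec(n\delta)\qquad\text{for }m-3n\le j\le m .
\label{eq:loss}
\end{equation}
In Lemmas~\ref{lem:converse}--\ref{lem:column} we assume that $(m,u)$ is flat, and $c$ may depend on $a$. Lemmas~\ref{lem:converse}--\ref{lem:score} hold in every system. We prove afterwards that $(M,u_*)$ is flat.

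\subsection{Inner products of posterior samples}
\begin{LEMM}
\label{lem:converse}
Every randomized estimator $\xhat$ based on $D_m$ satisfies
\[
(2\xhat\cdot\x-\|\xhat\|^2)/N\le u+O_\prec(\delta).
\]
\end{LEMM}
\begin{proof}
We may assume $\xhat\ne0$. Put $e=\xhat/\|\xhat\|$ and $t_0=e\cdot\x/\sqrt N$. The left side is at most $t_0^2$. For each $t\in N^{-1}\mathbb Z\cap[-\sqrt\rho,\sqrt\rho]$, predict rows $m+1,\dots,m+n$ by the density $p_{\rho-t^2}(y|t\sqrt N\,\phi\cdot e)$. By (F3) and a union bound, each of these predictors has total logarithmic loss at least $F_m-F_{m+n}-O_\prec(1)$.

Take the grid point $t$ closest to $t_0$, so that $t-t_0\prec N^{-1/2}$. Given $\x$ and $\xhat$, the pair $(\phi\cdot\x,\,t\sqrt N\phi\cdot e)$ has variances $\rho+O_\prec(N^{-1/2})$ and $t^2$, and covariance $t^2+O_\prec(N^{-1/2})$. By (F1), (F4), and (F5), the loss of this predictor is $nh(t^2)+O_\prec(nN^{-1/4})$. Comparison with~\eqref{eq:loss} gives $h(t^2)\ge h(u)-O_\prec(\delta)$. Since $h'\le-J(0)/2<0$, we get $t_0^2\le u+O_\prec(\delta)$.
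\end{proof}

\begin{LEMM}
\label{lem:gram}
There is a function $\mathbf v$ of $D_{m-n}$ with the following property. If $\x'$ is a posterior sample given $D_m$, then the Gram matrix of $(\x,\x',\mathbf v)$, divided by $N$, is
\[
\Sigma+O_\prec(\sqrt\delta),\qquad
\Sigma=\begin{pmatrix}\rho&u&u\\u&\rho&u\\u&u&u\end{pmatrix}.
\]
\end{LEMM}
\begin{proof}
\emph{Step 1: subspaces.} For $m-3n\le j<m-2n$ let $\Lambda_j(y,\phi)$ be the logarithm of the Bayes predictive density of row $j+1$ given $D_j$. Let
\[
\lambda_j=-E[\Lambda_j(y_{j+1},\phi_{j+1})\,|\,\x,D_j].
\]
The terms $\Lambda_j(y_{j+1},\phi_{j+1})$ sum to $F_{m-2n}-F_{m-3n}$. So (F1) and~\eqref{eq:loss} give
\begin{equation}
\min_j\lambda_j\le h(u)+O_\prec(\delta).
\label{eq:minloss}
\end{equation}
Fix a weight $\varpi(y)=(1+|y|)^{-C'}$ with $\int\varpi K^2dy<\infty$, and define
\[
\Gamma_j=\frac1N\int\varpi(y)\,E_\phi\big[\nabla_\phi\Lambda_j(y,\phi)\nabla_\phi\Lambda_j(y,\phi)^T\big]dy,
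\qquad\phi\sim\mathcal N(0,I_N/N).
\]
This matrix depends only on $D_j$. The gradient is an average of $\ell'(y,\phi\cdot\x')\x'$ under the tilted posterior, so~\eqref{eq:F4} shows that $\operatorname{tr}\Gamma_j$ is polylog. Let $P_j$ be the projection onto the eigenvectors with eigenvalues above $N^{-1/2}$. Its rank is at most $\sqrt N$ times a polylog.

\emph{Step 2: one subspace captures energy $u$.} Fix $\x$ and $D_j$. Let $e$ be a unit vector in $\ker P_j$ to which $\x-P_j\x$ is proportional. A bar denotes averaging over the coordinate $\phi\cdot e$. For $f=f(y|\phi\cdot\x)$ we have
\[
\bar f=p_V(y|\phi\cdot P_j\x),\qquad V=\|\x-P_j\x\|^2/N .
\]
The Cauchy--Schwarz inequality and the Gaussian Poincar\'e inequality in the direction $e$ give
\[
\Big|\int E_\phi[(f-\bar f)\Lambda_j]dy\Big|
=\Big|\int E_\phi[f(\Lambda_j-\bar\Lambda_j)]dy\Big|
\le\Big(\int\frac{E_\phi f^2}{\varpi}dy\Big)^{1/2}(e^T\Gamma_je)^{1/2}\prec N^{-1/4}.
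\]
Here the first factor is polylog because $f$ is bounded and the output has polylog moments. Since $e^{\Lambda_j}$ is a density in $y$, Gibbs' inequality, (F4), and (F5) now yield
\[
\lambda_j\ge-\int E_\phi[\bar f\ln\bar f]dy-O_\prec(N^{-1/4})
=h\big(\min\{\|P_j\x\|^2/N,\rho\}\big)-O_\prec(N^{-1/4}).
\]
With~\eqref{eq:minloss}, this gives $\max_j\|P_j\x\|^2/N\ge u-O_\prec(\delta)$.

\emph{Step 3: an estimator.} For $W\sim\mathcal N(0,\rho)$, let $\chi(Y)$ be the sign of $E[W|Y]$. By (A3),
\[
\kappa:=E[\chi(Y)\ell'(Y,W)]=E[\chi(Y)W]/\rho>0 .
\]
Use the next $n$ rows to form
\[
\tilde\x=\frac N{\kappa n}\sum_{m-2n<i\le m-n}\chi(y_i)\phi_i .
\]
Gaussian integration by parts and (F5) give $E[\tilde\x|\x]=(1+O_\prec(N^{-1/4}))\x$. By (F1), the fluctuation of $\tilde\x$ along any fixed unit vector is $\prec\sqrt{N/n}$. These rows are independent of all the $P_j$ given $\x$. Therefore $\|P_j(\tilde\x-\x)\|/\sqrt N\prec N^{-1/5}$ for all $j$.

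Let $\mathbf v$ be the longest of the vectors $P_j\tilde\x$. Then
\[
\mathbf v\cdot\x/N=\|\mathbf v\|^2/N+O_\prec(\delta)\ge u-O_\prec(\delta).
\]
Lemma~\ref{lem:converse} gives the matching upper bound, so both quantities are $u+O_\prec(\delta)$. The same holds for $\mathbf v\cdot\x'/N$, because $(\x',D_m)$ and $(\x,D_m)$ have the same law.

\emph{Step 4: the remaining entry.} The vectors $\mathbf v\pm\sqrt\delta(\x'-\mathbf v)$ are randomized estimators based on $D_m$. For them, Lemma~\ref{lem:converse} reads
\[
u\pm2\sqrt\delta\,(\x-\mathbf v)\cdot(\x'-\mathbf v)/N\le u+O_\prec(\delta).
\]
Hence $(\x-\mathbf v)\cdot(\x'-\mathbf v)/N\prec\sqrt\delta$, which completes the Gram matrix.
\end{proof}

\subsection{Inner products of scores}
Define $\mathbf s(\x)=(\ell'(y_j,\phi_j\cdot\x))_{j\le m}$ and $\gamma=(m/N)J(u)$.

\begin{LEMM}
\label{lem:score}
For a posterior sample $\x'$ given $D_m$, we have $\mathbf s(\x)\cdot\mathbf s(\x')/N=\gamma+O_\prec(N^{-c})$.
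\end{LEMM}
\begin{proof}
Consider the last $k=\lceil N^{a/8}\rceil$ rows, and for them put
\[
(w_j,w_j',\omega_j)=(\phi_j\cdot\x,\ \phi_j\cdot\x',\ \phi_j\cdot\mathbf v).
\]
Condition on $D_{m-k}$, which determines $\mathbf v$. The joint law of $\x$, $\x'$, and these rows is obtained as follows. Draw $\x,\x'$ independently from the posterior given $D_{m-k}$, draw independent Gaussian $\phi_j$, and give the outputs the weight
\[
\mathcal Z^{-1}\prod_jf(y_j|w_j)f(y_j|w_j'),
\]
where $\mathcal Z$ is the Bayes predictive density of the $k$ outputs.

By (F3), $\mathcal Z\ge e^{-t}\prod_jp_{\rho-u}(y_j|\omega_j)$ outside an event of probability $e^{-t}$. Outside a negligible event, the normalized Gram matrix in Lemma~\ref{lem:gram} is within $N^{-a/4}$ of $\Sigma$, and all $|w_j|,|w_j'|,|\omega_j|$ are at most $N^{a/32}$. The matrix $\Sigma$ is uniformly nonsingular, since $0<u_*<\rho$. On this region, the Gaussian density of the $k$ triples given $(\x,\x',\mathbf v)$ is thus at most twice that of $k$ independent $\mathcal N(0,\Sigma)$ vectors.

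Consequently, every event $B$ determined by the $(w_j,w_j',y_j)$ satisfies
\begin{equation}
\Pr(B)\le e^{-t}+2e^tP_*(B)+\text{negligible}.
\label{eq:compare}
\end{equation}
Under $P_*$ the rows are independent, and each has law
\[
\mathcal N(0,\Sigma)(dw,dw',d\omega)\,\frac{f(y|w)f(y|w')}{p_{\rho-u}(y|\omega)}\,dy .
\]
This is the law of $(W,\Omega,Y)$ from Section~\ref{sec:review}, together with a conditionally independent copy $W'$ of $W$ given $(Y,\Omega)$. So $\ell'(y,w)\ell'(y,w')$ has mean $J(u)$ under $P_*$, and by (F1) its average over the $k$ rows is $J(u)+O_\prec(k^{-1/2})$. Taking $t=(\ln N)^b$ in~\eqref{eq:compare}, for each $b$, gives the same bound under the true law.

The $m$ products $s_j(\x)s_j(\x')$ are exchangeable and are each $\prec1$. The bound therefore holds for a uniformly random set of $k$ rows. By Hoeffding's inequality for sampling without replacement, the average over that set is within $O_\prec(k^{-1/2})$ of the average over all rows.
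\end{proof}

\subsection{The likelihood of a set of components}
Fix $S$. For $\theta\in[-L,L]^S$, let $P_\theta$ be the law of $(\x_{S^c},D_m)$ when $\x_S=\theta$. Thus $P_0$ is the $S$-null system. Let $\mathcal L(\theta)$ be the likelihood ratio of $P_\theta$ to $P_0$ on the data $D_m$. In this subsection $\PHI$ has $m$ rows.

\begin{LEMM}
\label{lem:column}
There is a statistic $\zeta^S\in\R^S$ with law $\mathcal N(0,\gamma I)$ under $P_0$ such that, under both $P_0$ and $P_\theta$,
\[
\ln\mathcal L(\theta)=\theta\cdot\zeta^S-\gamma\|\theta\|^2/2+O_\prec(N^{-c}).
\]
\end{LEMM}
\begin{proof}
Let $\langle\cdot\rangle$ be the posterior of the null system. It depends only on $D^0=(\y,\PHI_{S^c})$. Under $P_0$, the vector $\mathbf b=\PHI_S\theta\sim\mathcal N(0,\|\theta\|^2I/N)$ is independent of $(\x,D^0)$. For $\x'$ vanishing on $S$, put
\[
\Delta(\x')=\sum_{j\le m}\big[\ell(y_j,\phi_j\cdot\x'+b_j)-\ell(y_j,\phi_j\cdot\x')\big].
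\]
Then $\mathcal L(\theta)=\langle e^{\Delta}\rangle$, and $\Delta(\x_{S^c})$ is the log-likelihood ratio of $P_\theta$ to $P_0$ on $(\x_{S^c},D_m)$.

\emph{Change of measure.} Under $P_\theta$, expand $\Delta(\x_{S^c})$ about the true channel inputs. The linear term is a sum of conditionally independent centered variables, and the remainder is at most $\sum_jb_j^2K(y_j)$. So $\Delta(\x_{S^c})\prec1$. It follows that events negligible under $P_0$ are negligible under $P_\theta$. It therefore suffices to prove the lemma under $P_0$, with the error bound $N^{-c}$ outside a negligible event.

\emph{Expansion.} Under $P_0$, a posterior sample $\x'$ has the same joint law with the data as $\x$. Write $\mathbf s=\mathbf s(\x')$. Taylor's formula, the identity $E[\ell''+(\ell')^2|w]=0$, and (F1) give
\begin{equation}
\Delta(\x')=\mathbf b\cdot\mathbf s-\frac{\|\theta\|^2\|\mathbf s\|^2}{2N}+O_\prec(N^{-1/2}).
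\label{eq:taylor}
\end{equation}
Put $\mathbf g=\langle\mathbf s\rangle$ and $\tilde{\mathbf s}=\mathbf s-\mathbf g$. By Lemma~\ref{lem:score} and (F2), there is $c_0\in(0,1/3)$ such that, outside a negligible event and for two independent posterior samples,
\begin{equation}
\big|\|\mathbf g\|^2/N-\gamma\big|\le N^{-c_0},\qquad
|\mathbf g\cdot\tilde{\mathbf s}|\le N^{1-c_0},\qquad
|\tilde{\mathbf s}^1\cdot\tilde{\mathbf s}^2|\le N^{1-c_0}.
\label{eq:three}
\end{equation}
Also $\|\tilde{\mathbf s}\|^2\le CN$ outside a negligible event, by (F1). Let $\mathcal T$ be the set of $\x'$ that satisfy this bound and the second bound in~\eqref{eq:three}. It depends only on $D^0$. Let $\nu$ be the posterior conditioned on $\mathcal T$, and define
\[
\Xi=\int\exp\Big(\mathbf b\cdot\tilde{\mathbf s}-\frac{\|\theta\|^2\|\tilde{\mathbf s}\|^2}{2N}\Big)d\nu .
\]

Let $\mathcal B$ be the set of $\x'$ that lie outside $\mathcal T$ or for which the remainder in~\eqref{eq:taylor} exceeds $N^{-1/3}$. The contribution of $\mathcal B$ to $\mathcal L(\theta)$ has mean $P_\theta\{\x_{S^c}\in\mathcal B\}$, which is negligible by the change of measure. Its contribution to $\Xi$ is negligible by the Cauchy--Schwarz inequality, since the integrand has second moment at most $e^{C\|\theta\|^2}$ on $\mathcal T$. Also $\mathbf b\cdot\mathbf g\prec1$. Hence, outside a negligible event,
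\begin{equation}
\mathcal L(\theta)=e^{\mathbf b\cdot\mathbf g-\gamma\|\theta\|^2/2}\big[(1+O(N^{-c}))\,\Xi+O(N^{-1})\big].
\label{eq:LXi}
\end{equation}

\emph{The factor $\Xi$.} Let $p=\lceil(\ln N)^b\rceil$. Take $2p$ independent samples from $\nu$, and put
\[
\varepsilon_{ll'}=\exp(\|\theta\|^2\,\tilde{\mathbf s}^l\cdot\tilde{\mathbf s}^{l'}/N)-1 .
\]
Integrating over $\mathbf b$ gives
\[
E[(\Xi-1)^{2p}|D^0]
=\int\sum_{I\subset\{1,\dots,2p\}}(-1)^{|I|}\prod_{l<l'\in I}(1+\varepsilon_{ll'})\,d\nu^{\otimes2p}
=\int\sum_{G}\prod_{ll'\in G}\varepsilon_{ll'}\,d\nu^{\otimes2p},
\]
where $G$ ranges over the graphs on $2p$ vertices with no isolated vertex. Each such graph has at least $p$ edges. If all pairs obey the third bound in~\eqref{eq:three}, the sum is at most $2(4p^2\|\theta\|^2N^{-c_0})^p$ in absolute value. For $D^0$ outside a negligible event, the other tuples have negligible mass, and on them the sum is at most $\exp(\text{polylog})$. Markov's inequality, with $b$ arbitrary, shows that $|\Xi-1|\le N^{-c_0/3}$ outside a negligible event.

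Finally, set $\zeta^S=\sqrt{\gamma N}\,\PHI_S^T\mathbf g/\|\mathbf g\|$, using a fixed unit vector if $\mathbf g=0$. Under $P_0$ its law is $\mathcal N(0,\gamma I)$, and $\theta\cdot\zeta^S-\mathbf b\cdot\mathbf g\prec N^{-c_0}$. Now apply~\eqref{eq:LXi}.
\end{proof}

Define a law for the data by $Q_\theta=\exp(\theta\cdot\zeta^S-\gamma\|\theta\|^2/2)P_0$. Under it, $\zeta^S$ is sufficient for $\theta$ and $\zeta^S/\gamma\sim\mathcal N(\theta,I/\gamma)$. Its density with respect to $P_0$ has second moment $e^{\gamma\|\theta\|^2}$, so events negligible under $P_0$ are negligible under $Q_\theta$.

Draw $\theta$ from the prior, and let $\mathsf P$ and $\mathsf Q$ be the resulting joint laws of $(\theta,D_m)$. Then $\mathsf P$ is the true law of $(\x_S,D_m)$, and $\mathsf Q$ is exactly a set of scalar Gaussian channels. Lemma~\ref{lem:column} gives
\begin{equation}
\frac{d\mathsf P}{d\mathsf Q}=1+O(N^{-c})\quad\text{outside a set that is negligible under both laws}.
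\label{eq:PQ}
\end{equation}

\subsection{The pair $(M,u_*)$ is flat}
The increments $d_j=H_{j+1}-H_j$ are nonincreasing, because conditioning on more rows reduces entropy. The limit~\eqref{eq:replica} has derivative $h(u_*)$ at $\alpha$. By concavity, $d_j\to h(u_*)$ whenever $j/N\to\alpha$.

On each side of $M$, consider the indices at distance between $N^{19/20}$ and $2N^{19/20}$. They contain order $N^{1/20}$ disjoint windows of length $7n$. On one of these windows, $d_j$ varies by $O(N^{-1/20})$. Let $m_\pm$ be the centers of the two windows so obtained, and define $u_\pm$ by $h(u_\pm)=d_{m_\pm}$. Then $u_\pm\to u_*$, and $(m_\pm,u_\pm)$ is flat.

For any flat pair we can compute the MMSE per component in two ways. It equals $E\|\x-\x'\|^2/(2N)$, which is $\rho-u+O(N^{-c})$ by Lemma~\ref{lem:gram}. By~\eqref{eq:PQ} with $|S|=1$ and the bound $|x_i|\le L$, it is also $\mmse(\gamma)+O(N^{-c})$. Since $m_\pm/N=\alpha+O(N^{-1/20})$, we obtain
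\[
T(u_\pm)-u_\pm=O(N^{-c}).
\]
Regularity now gives $u_\pm-u_*=O(N^{-c})$. By monotonicity, $d_j=h(u_*)+O(N^{-c})$ for all $m_-\le j\le m_+$. Thus $(M,u_*)$ is flat.

This proves the MMSE statement. From now on $m=M$, so that $\gamma=\gamma_*+O(1/N)$.

\subsection{One statistic for all sets}
By Markov's inequality, for data outside a negligible event, the exceptional set in~\eqref{eq:PQ} has negligible mass under the posteriors of both $\mathsf P$ and $\mathsf Q$. Bayes' rule then gives the inequality in (b), with a negligible additive term, for the scalar posterior at the point $\zeta^S/\gamma$. A union bound makes this simultaneous in $S$.

We next remove the dependence of the statistic on $S$. Put $\zeta_i=\zeta^{\{i\}}$, and let $i\in S$. The scalar posteriors at $\zeta_i/\gamma$ and at $\zeta^S_i/\gamma$ both approximate the marginal of $x_i$. Fix two bounded intervals at positive distance from each other, each of positive prior mass. Since $\zeta_i,\zeta_i^S\prec1$, the logarithms of their scalar posterior masses are $\prec1$. So the negligible additive term can be absorbed, and the two log-odds of these intervals differ by $O_\prec(N^{-c})$. The derivative of the log-odds in $\zeta$ is a difference of conditional means, which is at least the distance between the intervals. Therefore, for some $c_1\in(0,1)$,
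\begin{equation}
\zeta_i^S-\zeta_i\prec N^{-c_1}\qquad\text{for all }S\text{ and }i\in S .
\label{eq:consistent}
\end{equation}
Define $q_i=\zeta_i/\gamma+N^{-c_1/2}Z_i$, with independent standard Gaussian $Z_i$.

Replacing $\zeta^S/\gamma$ by $\q_S$, and $\gamma$ by $\gamma_*$, changes the scalar posterior density on $[-L,L]^S$ by a factor $1+O_\prec(N^{-c_1/2})$. This gives (b) with a negligible additive term.

For (a) we make three replacements. Each changes the probability of any event by a factor $1+O(N^{-c})$ and a negligible term.
\begin{enumerate}
\item Given the data, $\q_S$ is Gaussian with covariance $N^{-c_1}I$. By~\eqref{eq:consistent}, moving its mean to $\zeta^S/\gamma$ changes its density by a factor $1+O_\prec(N^{-c_1/2})$.
\item Replace $\mathsf P$ by $\mathsf Q$, using~\eqref{eq:PQ}. The statistic is now $\x_S$ plus independent Gaussian noise of variance $1/\gamma+N^{-c_1}$.
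\item Change this variance to $1/\gamma_*$.
\end{enumerate}
This gives (a) with a negligible additive term.

It remains to remove the conditioning on $\|\x\|_\infty\le L$, keeping the same function $\q$ of the data. The probabilities in (a) change by $O(\tau_0)$, and the MMSE per component by $O(1/N)$. The true posterior gives $\{\|\x\|_\infty>L\}$ mass at most $\sqrt{\tau_0}$, except with probability $\sqrt{\tau_0}$. By (a) with $|S|=1$ and additive term $O(\tau_0)$, we have $E[\Pi_{q_i}\{|x|>L\}]=O(\tau_0)$. So all $N$ of these masses are at most $\sqrt{\tau_0}$, except with probability $O(N\sqrt{\tau_0})$. Since $N\sqrt{\tau_0}=o(\tau)$, the theorem follows.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:product}}
\label{app:product}
Put $k=\lceil(\ln N)^2\rceil$, $\tau=\exp(-(\ln N)^4)$, and $\varepsilon=N^{-c}$, where $c\le1$ is a constant for which Theorem~\ref{thm:local} holds. Suppose that events $C_1,\dots,C_N$ and numbers $p_i\in[0,1]$ satisfy
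\begin{equation}
\Big|\Pr\Big(\bigcap_{i\in S}C_i\Big)-\prod_{i\in S}p_i\Big|\le\varepsilon\prod_{i\in S}p_i+\tau\qquad\text{for }|S|\le k .
\label{eq:kwise}
\end{equation}
We show that the probability that no $C_i$ occurs is $\prod_i(1-p_i)+O(\sqrt\varepsilon)$.

Let $\lambda=\sum_ip_i$ and $\lambda_0=\frac12\ln(1/\varepsilon)$. Suppose first that $\lambda\le\lambda_0+1$. Apply the Bonferroni inequalities of order $k$ to the $C_i$, and to independent events with probabilities $p_i$. The sum of $\prod_{i\in S}p_i$ over $|S|=j$ is at most $\lambda^j/j!$. So the two probabilities differ by at most
\[
\varepsilon e^\lambda+3\lambda^k/k!+3N^k\tau=O(\sqrt\varepsilon).
\]
If $\lambda>\lambda_0+1$, choose a subfamily whose $p_i$ sum to a number in $[\lambda_0,\lambda_0+1]$. The first case, applied to this subfamily, shows that both probabilities are at most $e^{-\lambda_0}+O(\sqrt\varepsilon)=O(\sqrt\varepsilon)$.

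For (a), take $C_i=\{(x_i,q_i)\notin B_i\}$. Then~\eqref{eq:kwise} follows from Theorem~\ref{thm:local}(a). For (b), work under the posterior, on the event of Theorem~\ref{thm:local}(b), and take $C_i=\{x_i\notin B_i\}$. That event does not depend on the sets $B_i$. Decreasing $c$ completes the proof.\hfill$\blacksquare$

\section{Proofs of Theorem~\ref{thm:law} and Corollary~\ref{cor}}
\label{app:law}
An $\ell_\infty$ ball is a product set. On the event of Theorem~\ref{thm:product}(b), the posterior probability of every ball of radius $t$ is within $N^{-c}$ of its probability under $\Pi_\q$. The latter is maximized by the center $(\eta_t(q_i))_i$. This estimator is therefore optimal within $3N^{-c}$. By Theorem~\ref{thm:product}(a), its success probability is within $N^{-c}$ of $(1-\epsilon(t))^N$. Randomization does not increase the optimal success probability, so Theorem~\ref{thm:law} follows after decreasing $c$.

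For the corollary, reveal the mixture label in the scalar channel. Given label $1$, the posterior is Gaussian with variance $v_1$. Hence
\[
\epsilon(t)\ge\pi_1\Pr\{\sqrt{v_1}\,|Z|>t\},
\]
and by Theorem~\ref{thm:law} no estimator succeeds with probability above $G_N(t)+N^{-c}$.

Given label $k$, the scalar Wiener filter $\gamma_*v_1R$ has centered Gaussian error with variance
\[
v_k=\gamma_*v_1^2+(1-\gamma_*v_1)^2\mu_k .
\]
For $k=1$ this agrees with the definition of $v_1$, and for $k>1$ it is smaller. Fix $v'<v_1$ with $v'\ge v_k$ for all $k>1$ and $v'>0$. By Theorem~\ref{thm:product}(a), the filter $\gamma_*v_1\q$ succeeds with probability at least
\[
G_N(t)-2Ne^{-t^2/(2v')}-N^{-c}.
\]
If $t^2\ge(v_1+v')\ln N$, the middle term is polynomially small. For smaller $t$, the value $G_N(t)$ is itself $O(1/N)$. This proves the first assertion.

For the lower bound on the mean, integrate the tail probabilities over $0\le t\le2\ln N$. For the upper bound, note that when $\|\x\|_\infty\le\ln N$, clipping does not increase the error and keeps it below $2\ln N$. The complementary event contributes $O(1/N)$ to the mean, as does the integral of $1-G_N$ beyond $2\ln N$. The factor $\ln N$ is absorbed by decreasing $c$.\hfill$\blacksquare$

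\end{document}
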